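# Hidden Swings of a Bar Tethered to Dual Hovering UAVs Subject to Band-Limited Drone Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent linearized analysis shows that drone odometry can reveal the pose of a bar slung under two drones when the unknown forces on the drones are constant. How fast may these forces vary? We study bounded disturbances of bandwidth $\Omega$ that act only on the drones. The model is nonlinear and undamped, the cables are taut and point downward, and the bar's mass lies between its hooks. The linearized test fails once $\Omega$ reaches the lowest swing frequency $\nu_1$. We prove that, if the drones hold distinct positions at equal height with constant thrust, no finite bandwidth can hide a swing of any amplitude, with one exception: the conical swing of a parallelogram formation. For symmetric hovers, all but countably many outward cable angles, and a compact flight envelope with a single rest pose, the largest swing hidden by measurement error $\sigma$ has exact order $\sigma^{1/k}$, where $k=\lfloor\Omega/\nu_1\rfloor+1$. With vertical cables and $\Omega>\nu_1$, it does not tend to zero. If the drones may move, every symmetric hover has distinct nearby flights with identical measurements whenever $\Omega>\nu_1$.

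## I. Introduction

### A. Motivation

Inferring the pose of a suspended load from its carriers removes the need for sensors on the load. The difficulty is that a drone feels only the sum of its cable force and its own disturbance. Prior knowledge is needed to separate the two.

Xu et al. [1] supply this knowledge by modelling slow disturbances as constants. For the two-drone-bar system, their rank test gives observability under any two of four disturbance types, subject to mild conditions. They then design a filter for the pair acting on the drones. Downwash and thrust errors do vary, however. This paper asks how far the constant model can be relaxed for that pair, and what accuracy is lost.

### B. Related Works

Load estimation from onboard measurements has been demonstrated for drone teams [2] and for single drones [3], [4]. The observer in [4] splits the force on the drone into a constant and a sinusoid, and associates the sinusoid with the swing. These works design and test estimators. To our knowledge, the swings that a time-varying disturbance can cancel have not been determined.

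For linear systems, invariant zeros govern this question [5], and they also underlie zero-dynamics attacks [6]. Here the zeros are the frequencies of the bar swinging under fixed drones. This mechanism is a bifilar pendulum, whose finite oscillations have been studied by approximation [7]. Linear theory predicts that a sinusoid at any of these frequencies can hide a swing.

Nonlinear distortion spreads a spectrum, and the recovery of distorted band-limited signals is a classical subject [8]. The question here is whether the higher harmonics of a coupled spatial mechanism can all cancel. We use standard tools: growth estimates for entire functions [9]–[11] and normal forms [12].

### C. Contributions

Under Assumptions 1 and 2 below, the results are as follows.

- **A threshold for moving drones (Theorem 1).** Near a symmetric hover, the measurements determine the payload state with linear error growth if $\Omega<\nu_1$. This part is a perturbation of linear theory. For every $\Omega>\nu_1$, we construct exactly indistinguishable nonlinear flights.
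- **All swings hidden at hover (Theorem 2).** For fixed, level drones with constant thrust, the only hidden swings are conical motions of a parallelogram. No symmetry, genericity, or small amplitude is required. The point-stabilization simulation of [1] uses this exceptional formation.
- **Matching error bounds (Theorem 3).** For symmetric hovers with splayed cables, outside a countable set of angles and within a compact envelope with one rest pose, the largest hidden swing has order $\sigma^{1/k}$.

## II. Problem Formulation

This section writes the model of [1] in terms of the two hooks. It then defines the disturbance class and the error to be bounded.

### A. Nominal Model

**Table I. Nomenclature** ($i=1,2$)

| Symbols | Meaning |
|---|---|
| $p_0,\ q_0,\ m_0,\ J_0$ | center of mass, axis, mass, and inertia of the bar |
| $p_i,\ m_i,\ u_i,\ d_i$ | position, mass, thrust, and disturbance of drone $i$ |
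| $a_1=p_0+\rho_1q_0,\ a_2=p_0-\rho_2q_0$ | hooks, with $\rho_i>0$ |
| $y_i=a_i-p_i$ | cable vector, of length $l_i$ |
| $y_0=a_1-a_2$ | bar vector, of length $l_0=\rho_1+\rho_2$ |
| $\mu_i=\lambda_iy_i$ | cable force on drone $i$ |

The axis $e_3$ points down, and we call $y_0,y_1,y_2$ the *links*. The bar has kinetic energy $\frac12\sum M_{in}\dot a_i\cdot\dot a_n$, where

$$M=\frac1{l_0^2}\begin{bmatrix}m_0\rho_2^2+J_0&m_0\rho_1\rho_2-J_0\\ m_0\rho_1\rho_2-J_0&m_0\rho_1^2+J_0\end{bmatrix}\succ0,\qquad b=M\begin{bmatrix}1\\1\end{bmatrix}=\frac{m_0}{l_0}\begin{bmatrix}\rho_2\\ \rho_1\end{bmatrix}.$$

Without payload disturbances, equations (5)–(7) and (10) of [1] become

$$m_i\ddot p_i=u_i+d_i+m_ige_3+\mu_i,\tag{1}$$

$$\begin{aligned}M_{11}\ddot a_1+M_{12}\ddot a_2&=b_1ge_3-\lambda_1y_1-\lambda_0y_0,\\ M_{12}\ddot a_1+M_{22}\ddot a_2&=b_2ge_3-\lambda_2y_2+\lambda_0y_0.\end{aligned}\tag{2}$$

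The multiplier $\lambda_0$ enforces the length of the bar. A *flight* is a solution on $\mathbb R$ with bounded thrusts and accelerations.

**Assumption 1.** The cables are taut and point downward: $\lambda_i>0$ and $e_3\cdot y_i>0$ for $i=1,2$. Also, $0<J_0\le m_0\rho_1\rho_2$.

The last inequality holds whenever the mass lies between the hooks. It gives

$$0\le M_{12}<b_1b_2/m_0.\tag{3}$$

A *symmetric hover* with splay angle $\alpha\in[0,\pi/2)$ has $\rho_i=\rho$, $l_i=l$ $(i=1,2)$, zero disturbance, and

$$p_1=-p_2=Be_1,\qquad y_{1,2}=(\mp l\sin\alpha,\,0,\,h),\qquad B=\rho+l\sin\alpha,\quad h=l\cos\alpha.$$

Its multipliers are $\lambda_1=\lambda_2=m_0g/(2h)$ and $\lambda_0=\lambda_1l\sin\alpha/(2\rho)$. Hover values carry the subscript $e$.

### B. Disturbance Analysis

The spectrum $\operatorname{spec}f$ of a bounded function is the support of its distributional Fourier transform, with $\operatorname{spec}e^{\mathrm i\nu t}=\{\nu\}$. We call $f$ *band-limited* if its spectrum is compact.

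**Assumption 2.** The disturbances $d_1,d_2$ are bounded and have spectrum in $[-\Omega,\Omega]$.

The case $\Omega=0$ is the model of [1]. For $\Omega>0$, the class contains sums of any number of sinusoids with unknown frequencies in the band, as well as signals with continuous spectrum.

### C. Problem Statement

The *record* of a flight is $r=(p_i,\dot p_i,\ddot p_i,u_i)_{i=1,2}$. We write $\|\cdot\|$ for the supremum norm over time.

Fix a symmetric hover. An *envelope* consists of:

- bounds $\lambda_-\le\lambda_1,\lambda_2\le\lambda_+$, where $0<\lambda_-<\lambda_{1e}<\lambda_+$;
- a compact neighborhood of the hover value of $(y_1,y_2,\dot y_1,\dot y_2)$, on which the cables point downward and which contains no other rest pose for the same drone positions.

The *largest hidden swing* is

$$E(\sigma)=\sup\big\{\|p_0-p_{0e}\|+\|q_0-q_{0e}\|\big\},\tag{4}$$

taken over flights in the envelope that satisfy Assumption 2 and $\|r-r_e\|\le\sigma$.

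If records are measured with error up to $\sigma$, all these flights can produce the hover record. Every estimator therefore has worst-case error at least $E(\sigma)/2$, even if it uses future data. On that record, reporting the hover pose has error at most $E(\sigma)$.

## III. Observability Analysis

This section first locates the threshold for arbitrary flights near hover. It then classifies all swings that reproduce a hover record exactly.

### A. Model Fundamentals

At a symmetric hover with fixed drones, the stiffness and inertia forms are $\sum_{j=0}^2\lambda_j|\delta y_j|^2$ and $\sum M_{in}\,\delta y_i\cdot\delta y_n$. Both are diagonal in the following basis of admissible displacements $(\delta y_1,\delta y_2)$:

$$(e_2,e_2),\qquad(\cos\alpha\,e_1+\sin\alpha\,e_3,\ \cos\alpha\,e_1-\sin\alpha\,e_3),\qquad(e_2,-e_2).$$

These are the lateral, planar, and torsional modes. With $s=\sin\alpha$, $\ell=l/\rho$, and $\iota=J_0/(m_0\rho^2)\le1$, their frequencies satisfy

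$$\nu_1^2=\frac gh,\qquad\frac{\nu_2^2}{\nu_1^2}=\frac{1+\ell s^3}{1-(1-\iota)s^2}\ge1,\qquad\frac{\nu_3^2}{\nu_1^2}=\frac{1+\ell s}{\iota}\ge1.\tag{5}$$

The three length constraints are independent at hover. Thus the drone positions $p=(p_1,p_2)$ and three modal coordinates $\theta$ form an analytic chart. Put $z_j=\theta_j-\mathrm i\dot\theta_j/\nu_j$ and $\chi=(p-p_e,\dot p,\ddot p)$. Then

$$\dot z=\mathrm iWz+F(z,\chi),\qquad\mu=(\mu_1,\mu_2)=H(z,\chi),\tag{6}$$

where $W=\operatorname{diag}(\nu_1,\nu_2,\nu_3)$, the maps $F,H$ are real analytic, and $F(z,0)=O(|z|^2)$.

In the linearization, the sinusoid $d=-\delta\mu$ hides a free mode. The linearized system is therefore unobservable whenever $\Omega\ge\nu_1$.

### B. Flights Near Hover

**Theorem 1.** *Consider a symmetric hover under Assumptions 1 and 2.*

*(a) If $\Omega<\nu_1$, there are $\varepsilon,C>0$ such that any two flights with $\|z\|+\|\chi\|\le\varepsilon$ satisfy $\|z-\tilde z\|\le C\|r-\tilde r\|$.*

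*(b) If $\Omega>\nu_1$, there are pairs of periodic flights, arbitrarily close to hover, with identical records and different payload positions.*

*Proof.* (a) Put $\delta=z-\tilde z$, $\sigma=\|r-\tilde r\|$, and $\mathcal R=\varepsilon\|\delta\|+\sigma$. Choose a Schwartz kernel $G$ whose transform vanishes near $[-\Omega,\Omega]$ and equals $1$ at each $\nu_j$. By (6), $\dot\delta=\mathrm iW\delta+O(\mathcal R)$. Hence $\delta(t-\tau)=e^{-\mathrm iW\tau}\delta(t)+O(|\tau|\mathcal R)$, and

$$G*\delta=\delta+O(\mathcal R).$$

By (1), both $G*(\mu-\tilde\mu)$ and $\dot G*(\mu-\tilde\mu)$ are $O(\sigma)$. Since $y_i=l_i\mu_i/|\mu_i|$, the coordinate $\theta$ is a smooth function of $(\mu,p)$. Thus $\theta-\tilde\theta=T(\mu-\tilde\mu)+O(\mathcal R)$ for a constant matrix $T$. Convolving with $G$ and $\dot G$ gives $G*\delta=O(\mathcal R)$. Therefore $\|\delta\|=O(\mathcal R)$, which proves (a) for small $\varepsilon$.

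(b) For small $a>0$, let $\bar h$ be the mean of $\sqrt{h^2-a^2\cos^2\tau}$ over a period. Set $\nu^2=g/\bar h$ and $Y(t)=\sqrt{h^2-a^2\cos^2\nu t}$. The equation

$$\ddot w=g-\nu^2Y-\ddot Y$$

has a right side of mean zero. It therefore has a periodic solution with $w,\dot w,\ddot w=O(a^2)$. Take

$$p_i=p_{ie}+we_3,\qquad y_i=(e_1\cdot y_{ie})\,e_1\pm a\cos(\nu t)\,e_2+Ye_3,$$

with the same sign for both cables. For either sign, (2) holds with $\lambda_1=\lambda_2=m_0\nu^2/2$ and $\lambda_0=\lambda_1l\sin\alpha/(2\rho)$.

Choose the sinusoids $d_i=-(e_2\cdot\mu_i)e_2$. By (1), the two flights then have the same thrusts, and hence the same record. Finally, $\nu\to\nu_1<\Omega$ as $a\to0$. ∎

### C. Exact Analysis at Hover

The drones in Theorem 1(b) move slightly up and down. When they hold still, the conclusion changes.

**Theorem 2.** *Let Assumption 1 hold, with no symmetry required. Suppose the drones stay at distinct fixed points of equal height and each $u_i+d_i$ is band-limited. Then either the payload is at rest, or $l_1=l_2=l$, $|p_1-p_2|=l_0$, and, up to a time shift,*

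$$y_1=y_2=l\,(\sin\gamma\cos\nu t,\ \pm\sin\gamma\sin\nu t,\ \cos\gamma),\qquad\nu^2=\frac g{l\cos\gamma},\quad0<\gamma<\frac\pi2.\tag{7}$$

*Conversely, each swing (7) reproduces the hover record under sinusoidal disturbances of frequency $\nu$.*

For the converse, take $\lambda_0=0$ and $\lambda_i=b_i\nu^2$, and let $d_i$ cancel the horizontal part of $\mu_i$. The vertical part equals its rest value $b_ig$.

The forward direction uses complex time. By the Paley–Wiener–Schwartz theorem, the band-limited functions are exactly the entire functions of exponential type that are bounded on $\mathbb R$. They form an algebra closed under differentiation. Write $f^*(t)=\overline{f(\bar t)}$ and $v(f)=\max\operatorname{spec}f$, with $v(0)=-\infty$. A real nonconstant $f$ has $v(f)>0$. Dot products are extended bilinearly.

**Lemma 1.** *Given finitely many nonzero band-limited functions, there are complex times $t_n$, with $-\operatorname{Im}t_n\to\infty$, at which each of them satisfies*

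$$\frac{\log|f(t_n)|}{-\operatorname{Im}t_n}\to v(f),\qquad\frac{\dot f(t_n)}{f(t_n)}\to\mathrm i\,v(f).$$

*Moreover, band-limited functions have the following properties.*

1. *$v(f_1f_2)=v(f_1)+v(f_2)$.*
2. *If $|f|$ is constant on $\mathbb R$, then $f=ce^{\mathrm i\nu t}$. Thus a band-limited motion on a circle is uniform.*
3. *If $\operatorname{Re}f>0$ on $\mathbb R$, then $v(f)\ge0$ and $v(f^*)\ge0$.*

The lemma is proved in Appendix A.

*Proof of Theorem 2.* Choose axes so that $p_1-p_2=Pe_1$ with $P>0$. Then $y_0=Pe_1+y_1-y_2$ and $\ddot a_i=\ddot y_i$.

**Step 1: all variables are band-limited.** By (1), each $\mu_i$ is band-limited. Since $m_0\ddot p_0=m_0ge_3-\mu_1-\mu_2$, the position $p_0$ is entire. The balance

$$\frac d{dt}\big(m_0p_0\times\dot p_0+J_0\omega_0\big)=m_0g\,p_0\times e_3-\sum_ip_i\times\mu_i\tag{8}$$

shows that the angular velocity $\omega_0$ is entire. The linear equation $\dot q_0=\omega_0\times q_0$ then makes $q_0$ and all the links entire.

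The entire function $\lambda_i=\mu_i\cdot y_i/l_i^2$ satisfies $l_i^2\lambda_i^2=\mu_i\cdot\mu_i$, so it is band-limited. Lindelöf's theorem [9] states that an entire quotient of functions of exponential type has exponential type. Hence $y_i=\mu_i/\lambda_i$ is band-limited. Taking the dot product of (2) with $y_0$ shows that $\lambda_0$ is also band-limited.

**Step 2: identities.** Put $x_j=e_1\cdot y_j$, $\zeta_j=(e_3+\mathrm ie_2)\cdot y_j$, and $Z=g(b_1\zeta_1+b_2\zeta_2)$. The geometry gives

$$\zeta_j\zeta_j^*=l_j^2-x_j^2,\quad x_0=P+x_1-x_2,\quad\zeta_0=\zeta_1-\zeta_2,\quad y_1\cdot y_2=Px_0+\text{const}.\tag{9}$$

In particular, every dot product of two links is affine in $(x_1,x_2)$.

From (2), the balances of energy and of angular momentum about the drone axis are

$$\sum M_{in}\dot y_i\cdot\dot y_n=Z+Z^*+\text{const},\tag{10}$$

$$\dot\Lambda=Z^*-Z,\qquad\Lambda=\sum M_{in}\big(\zeta_i^*\dot\zeta_n-\zeta_i\dot\zeta_n^*\big).\tag{11}$$

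Take the dot products of the two lines of (2) with $y_1$ and $y_2$, add them, and use (9) and (10). This gives

$$P\lambda_0x_0-\sum_{j=0}^2\lambda_jl_j^2=M_{12}P\ddot x_0-\tfrac32(Z+Z^*)+\text{const}.\tag{12}$$

If $x_i$ is constant for a cable, then $y_i$ is constant, by (9) and parts 2 and 3 of Lemma 1. For a moving payload we therefore have $X:=\max\{v(x_1),v(x_2)\}>0$.

**Step 3: no link has a frequency above $X$.** Apply Lemma 1 to the nonzero functions among $x_j,\dot x_j,\zeta_j,\zeta_j^*,\lambda_j,\Lambda$. All limits in this step are taken along $t_n$.

After passing to a subsequence and relabeling the drones, we may assume $|x_2|\le|x_1|$ and $(x_1,x_2)/x_1\to\xi=(1,\xi_2)$. Then $v(x_1)=X$, and (9) gives

$$v(\zeta_1)=X+D,\qquad v(\zeta_1^*)=X-D$$

for some real $D$. Reflecting $e_2$ if necessary and using part 3 of Lemma 1, we have $0\le D\le X$.

Let $A=\zeta_2/\zeta_1$ and $A^*=\zeta_2^*/\zeta_1^*$. By (9), $AA^*\to\xi_2^2$ and $(1-A)(1-A^*)\to(1-\xi_2)^2$. Hence $A+A^*\to2\xi_2$, so both ratios tend to $\xi_2$. Lemma 1 now yields

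$$\frac{\dot y_i\cdot\dot y_n}{x_1^2}\to\big[-X^2+(X+D)(X-D)\big]\xi_i\xi_n=-D^2\xi_i\xi_n,\qquad\frac\Lambda{x_1^2}\to-2\mathrm iDQ,\tag{13}$$

where $Q=\xi^\top M\xi$.

We also need a bound on the multipliers. Put $S=|x_1|+|\zeta_1|+|\zeta_1^*|$. The $e_1$ components of (2) give $\lambda_1x_1=-\lambda_0x_0+O(S)$ and $\lambda_2x_2=\lambda_0x_0+O(S)$. If no $x_j$ is constant, then every $|x_j|\to\infty$, so $\lambda_j=o(|\lambda_0x_0|+S)$. The right side of (12) is $O(S)$. Therefore

$$\lambda_jx_j=O(S)\quad(j=0,1,2),\qquad\text{provided no }x_j\text{ is constant}.\tag{14}$$

Suppose now that $D>0$. Since $Z^*=o(x_1^2)$, equations (10) and (13) give $Z/x_1^2\to-D^2Q$.

If $Q\ne0$, then $v(\Lambda)=2X$ and $\dot\Lambda/x_1^2\to4XDQ$. Equation (11) forces $4XDQ=D^2Q$. This means $D=4X$, which contradicts $D\le X$.

If $Q=0$, then $\xi_2$ is not real, because $M\succ0$. Thus $b\cdot\xi\ne0$, and $Z=o(x_1^2)$ implies $\zeta_1=o(x_1^2)$. Hence $S=o(x_1^2)$. Also, all three ratios $x_j/x_1$ have nonzero limits, so (14) applies. Solving (2) for $\ddot y_1$ expresses $y_1\cdot\ddot y_1$ as a constant linear combination of $e_3\cdot y_1$ and the products $\lambda_j\,y_1\cdot y_j$. Each of these is $O(S)$. However, (13) gives

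$$y_1\cdot\ddot y_1=-\dot y_1\cdot\dot y_1\sim D^2x_1^2,$$

a contradiction. Thus $D=0$, and every link has spectrum in $[-X,X]$.

It follows that a constant $x_0$ also forces a constant $y_0$. Indeed, $\zeta_0=ce^{\mathrm i\nu t}$ in that case, and $\zeta_1\zeta_0^*+\zeta_1^*\zeta_0$ is affine in $(x_1,x_2)$. If $c\nu\ne0$, its top frequency would be $X+|\nu|$, which is impossible.

**Step 4: one link is constant.** Suppose a cable is constant, say $y_2$. Then $a_1$ moves on a circle whose axis passes through the distinct points $p_1$ and $a_2$. The motion is uniform, so the kinetic energy is constant, and (10) makes the circle horizontal.

Let $R(t)$ be its radius vector and $\nu$ its rate. The horizontal parts of $y_2$ and $y_0$ are $Pe_1$ and $R$. The second line of (2) gives

$$-M_{12}\nu^2R=-\lambda_2Pe_1+\lambda_0R.$$

When $R\parallel e_2$, this forces $\lambda_2=0$, contrary to Assumption 1.

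Suppose instead that $y_0$ is constant, and put $c=y_1-y_2$.

- If $c\ne0$, then $y_1$ moves uniformly on a circle with axis $c$. By (10), this axis is vertical.
- If $c=0$, summing (2) gives $m_0\ddot y_1+(\lambda_1+\lambda_2)y_1=m_0ge_3$. Comparing top frequencies in the $e_1$ component shows that $\lambda_1+\lambda_2$ is constant. Thus $y_1$ is a vertical vector plus one harmonic. Its constant length makes the motion a horizontal circle.

In both cases, $y_i=h_ie_3+R(t)$ with $R$ horizontal and rotating at a rate $\nu$. The $e_2$, $e_1$, and $e_3$ components of (2) give, in order, $\lambda_i=b_i\nu^2$, $\lambda_0=0$, and $h_1=h_2=g/\nu^2$. This is (7).

**Step 5: no link is constant.** Now no $x_j$ is constant, and (14) gives $v(\lambda_j)+v(x_j)\le X$. By (9), at least two of the $x_j$ have top frequency $X$. So at least two multipliers are constant.

Suppose the remaining one, $\lambda_j$, is not. Choose a cable index $i\ne j$, and eliminate the third link using $y_0=Pe_1+y_1-y_2$. Then (2) takes the form

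$$\ddot y_i+\beta y_i=\mathcal L_1y_j+\text{const},\qquad\lambda_jy_j=\beta_1y_i+\mathcal L_2y_j+\text{const},\tag{15}$$

where $\beta,\beta_1$ are real and $\mathcal L_1,\mathcal L_2$ are scalar differential operators with constant coefficients.

Let $\mathbf n$ be any real vector with $f=\mathbf n\cdot y_j\not\equiv0$. Then $v(\lambda_jf)>v(f)\ge0$. By the second equation of (15), the frequency $v(\lambda_jf)$ lies in $\operatorname{spec}(\mathbf n\cdot y_i)$. By the first, it must equal $\nu=\sqrt\beta>0$. Consequently, $y_j$ has spectrum in $(-\nu,\nu)$, and $y_i$ has an isolated top harmonic $we^{\mathrm i\nu t}$ with $w\ne0$.

Choose a real $\mathbf n\ne0$ with $\mathbf n\cdot w=0$. Then $\nu\notin\operatorname{spec}(\mathbf n\cdot y_i)$, so $\mathbf n\cdot y_j\equiv0$. By (15), $\mathbf n\cdot y_i$ is constant. Hence $y_i$ and the third link both move on circles, uniformly and at frequency $\nu$. It follows that $y_j$ has spectrum in $\{0,\pm\nu\}\cap(-\nu,\nu)$ and is constant, a contradiction.

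All three multipliers are therefore constant. Appendix B shows that this is impossible when all three links move. ∎

**Remark 1.** At most one rest pose has $\lambda_0\ge0$, by the standard stress argument [13]. For two rest poses, (2) gives

$$0=\sum_j(\lambda_jy_j-\tilde\lambda_j\tilde y_j)\cdot(y_j-\tilde y_j)=\tfrac12\sum_j(\lambda_j+\tilde\lambda_j)|y_j-\tilde y_j|^2.$$

Outside the parallelogram case, a level hover record thus determines the pose of an uncompressed bar for every finite $\Omega$.

## IV. Error Bounds Under Measurement Noise

This section determines the order of the error (4). The upper bound isolates one harmonic of each mode. The lower bound cancels every harmonic inside the disturbance band.

**Theorem 3.** *Fix a bar and cables with $\rho_1=\rho_2$ and $l_1=l_2$, under Assumptions 1 and 2. There is a countable set $\mathcal N$ with the following property. For every $\alpha\in(0,\pi/2)\setminus\mathcal N$, every $\Omega\ge0$, and every envelope, there are $c,C,\sigma_0>0$ such that*

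$$c\,\sigma^{1/k}\le E(\sigma)\le C\,\sigma^{1/k}\quad(0\le\sigma\le\sigma_0),\qquad k=\lfloor\Omega/\nu_1\rfloor+1.\tag{16}$$

*The lower bound holds for every $\alpha\in[0,\pi/2)$, and so does the upper bound when $k=1$. If $\alpha=0$ and $\Omega>\nu_1$, then $E(0)>0$.*

The last statement follows from (7) with small $\gamma$. Table II collects the results.

**Table II. Order of the largest hidden swing as $\sigma\to0$**

| Bandwidth | Linearized test | Vertical cables | Splayed cables, $\alpha\notin\mathcal N$ |
|---|---|---|---|
| $\Omega<\nu_1$ | observable | $\sigma$ | $\sigma$ |
| $\nu_1<\Omega<2\nu_1$ | unobservable | $1$ | $\sigma^{1/2}$ |
| $(k-1)\nu_1\le\Omega<k\nu_1,\ k\ge3$ | unobservable | $1$ | $\sigma^{1/k}$ |

### A. Lower Bound

Fix the drones and let the links rotate rigidly about the drone axis through an angle $\vartheta$. This reduces (2) exactly to a simple pendulum of length $h$. Its solution with elliptic modulus $\kappa$ is

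$$\sin\frac\vartheta2=\kappa\operatorname{sn}(\nu_1t,\kappa),\quad\cos\frac\vartheta2=\operatorname{dn}(\nu_1t,\kappa),\quad\lambda_1=\lambda_2=\frac{m_0\nu_1^2}2\big(3\cos\vartheta-2+4\kappa^2\big).$$

Its fundamental frequency is less than $\nu_1$.

By the Jacobi expansions [14, §22.11], the $n$th Fourier coefficients of $\kappa\operatorname{sn}$ and $\operatorname{dn}$ are $O(q^{|n|/2})$, uniformly in $n$ for small $\kappa$. Here $q\sim\kappa^2/16$ is the nome. Both functions are therefore uniformly bounded in the submultiplicative norm $\sum_n|f_n|\kappa^{-|n|}$. The cable forces are polynomials in these functions and $\kappa$, so they are bounded in the same norm. Their harmonics with $|n|\ge k$ thus sum to $O(\kappa^k)$.

Let $d_i$ cancel the harmonics of $\mu_i-\mu_{ie}$ with $|n|\le k-1$, and let $u_i-u_{ie}$ cancel the rest. Assumption 2 holds because $(k-1)\nu_1\le\Omega$. For small $\kappa$, this flight lies in the envelope. Its record error is $O(\kappa^k)$, and its largest payload displacement is $2h\kappa$. Taking $\kappa$ proportional to $\sigma^{1/k}$ proves the lower bound.

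### B. Upper Bound

**Step 1: reduction to small swings.** Assume $\alpha>0$ or $\Omega<\nu_1$. We claim that the flights in (4) tend uniformly to hover as $\sigma\to0$.

Otherwise, after time shifts, there are such flights with $\sigma_n\to0$ whose states at time $0$ stay away from hover. The envelope bounds $\lambda_1$ and $\lambda_2$. Equation (2) and the constraint $y_0\cdot\ddot y_0=-|\dot y_0|^2$ then bound $\lambda_0$ and the accelerations. Along a subsequence, the positions converge in $C^1_{\rm loc}$, and the multipliers and disturbances converge weak-$*$ in $L^\infty$.

The limit solves (1) and (2) with the hover record. Assumptions 1 and 2 pass to the limit. Theorem 2 shows that the payload is at rest, since (7) would require $\alpha=0$ and $\Omega>\nu_1$. The envelope contains only one rest pose, which is a contradiction.

For $k=1$, Theorem 1(a) now gives the upper bound for every $\alpha$.

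**Step 2: normal form.** Appendix C defines $\mathcal N$ so that the $\nu_j$ are rationally independent for $\alpha\notin\mathcal N$. By the Poincaré–Dulac theorem [12], a polynomial change of coordinates tangent to the identity removes all nonresonant terms through degree $k$. Put $\mathcal R=\|z\|^{k+1}+\sigma$. In the new coordinates, (6) becomes

$$\dot z_j=z_j\big(\mathrm i\nu_j+N_j(|z_1|^2,|z_2|^2,|z_3|^2)\big)+O(\mathcal R),\qquad\mu=H_k(z,\bar z)+O(\mathcal R).\tag{17}$$

Here $N_j$ is a polynomial with $N_j(0)=0$, and $H_k$ is a polynomial of degree at most $k$. Let $c_{jk}\in\mathbb C^6$ be the coefficient of $z_j^k$ in $H_k$. Appendix C also proves that $c_{jk}\ne0$ for $\alpha\notin\mathcal N$.

**Step 3: isolating a harmonic.** Assign frequency $\nu_j$ to $z_j$ and $-\nu_j$ to $\bar z_j$, and add frequencies in products. Among monomials of degree at most $k$, only $z_j^k$ has frequency $k\nu_j$. This frequency exceeds $\Omega$.

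Choose a Schwartz kernel $G$ with $\hat G(k\nu_j)=1$. Require $\hat G$ to have compact support that avoids $[-\Omega,\Omega]$ and the frequencies of the other monomials.

Let $f$ be one of those other monomials, with frequency $\nu$. We can write $G=\dot G_1-\mathrm i\nu G_1$, where $G_1$ is a Schwartz kernel with the same spectral support. Hence

$$G*f=G_1*(\dot f-\mathrm i\nu f).$$

By (17), $\dot f-\mathrm i\nu f$ is a combination of monomials of the same frequency and higher degree, plus $O(\mathcal R)$. Monomials of degree above $k$ are themselves $O(\mathcal R)$. Downward induction on the degree gives $G*f=O(\mathcal R)$.

For $f=z_j^k$, we have $\dot f=\mathrm ik\nu_jf+O(\mathcal R)$, and so $G*f=f+O(\mathcal R)$. Therefore

$$G*\mu=c_{jk}z_j^k+O(\mathcal R).$$

On the other hand, (1) gives $\mu=\mu_e-d+O(\sigma)$, so $G*\mu=O(\sigma)$. Applying this for $j=1,2,3$ yields

$$\|z\|^k\le C\big(\|z\|^{k+1}+\sigma\big).$$

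By Step 1, the first term on the right can be absorbed for small $\sigma$. The pose deviation is $O(\|z\|+\sigma)$, which completes the proof of Theorem 3. ∎

**Remark 2.** The upper bound uses the whole record and compares a flight with hover. It does not provide a causal filter. Theorem 1(b) shows that, for $\Omega>\nu_1$, it cannot extend to arbitrary pairs of nearby flights.

## V. Numerical Example

This section evaluates the formulas for the point-stabilization scenario of [1]. There, $m_0=0.445$ kg, $J_0=0.148$ kg·m², and $\rho=l=1$ m. The drones are 2 m apart, so $\alpha=0$ and $\nu_1=3.13$ rad/s, or about 0.5 Hz.

Take $\nu=1.01\,\nu_1$ in (7). Then $\gamma=11.4^\circ$, and the payload circles at a radius of 0.20 m. A rotating disturbance of 0.44 N on each drone hides this motion exactly. For comparison, the constant disturbances simulated in [1] have magnitudes 4.2 N and 2.4 N.

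Splaying the cables removes the exact ambiguity at hover, but the remaining signal can be weak. By (22) below, a lateral swing of amplitude $\vartheta_{\max}$ gives $\mu_1+\mu_2$ an $n$th harmonic of amplitude $8n^3(\vartheta_{\max}/8)^nm_0g$, to leading order. For $\vartheta_{\max}=10^\circ$, the first four values are about 760, 130, 10, and 0.5 mN.

## VI. Conclusion

Near a symmetric hover, the constant drone disturbances of [1] can be replaced by any bandwidth below the lowest swing frequency. Above that frequency, distinct nearby flights can share a record. A level hover record still excludes every swing at any finite bandwidth, unless the formation is a parallelogram. For generic symmetric splayed hovers, the cost of bandwidth is the exponent in (16).

These results rely on the undamped model without payload disturbances. Two questions remain open: which angles are actually exceptional in Theorem 3, and whether two nonzero swings under fixed drones with splayed cables can always be distinguished.

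## Appendix

### A. Proof of Lemma 1

We use two facts about subharmonic functions.

- Let $U\not\equiv-\infty$ be subharmonic for $\operatorname{Im}t<0$, with $U\le C_0+C_1|\operatorname{Im}t|$. Then $U(Rt)/R\to\gamma|\operatorname{Im}t|$ in $L^1_{\rm loc}$ as $R\to\infty$, where $\gamma=\lim_{s\to\infty}s^{-1}\sup_xU(x-\mathrm is)$ [10, §16.1].
- If subharmonic functions converge in $L^1_{\rm loc}$, so do their first derivatives [11, §3.2].

Apply these facts to $U=\log|f|$, for which $\gamma=v(f)$ by the Paley–Wiener–Schwartz theorem. Applying $2\partial_t$ to the first limit gives $(\dot f/f)(Rt)\to\mathrm i\,v(f)$ in $L^1_{\rm loc}$. Along some sequence $R_n\to\infty$, both limits hold almost everywhere for all the given functions. Choose a common point of convergence $t_*$ and put $t_n=R_nt_*$.

Part 1, which is Titchmarsh's theorem, follows by applying the first limit to $f_1$, $f_2$, and $f_1f_2$.

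For part 2, let $f\ne0$. Since $ff^*$ is a positive constant, $v(f)+v(f^*)=0$. The largest and smallest points of $\operatorname{spec}f$ therefore coincide. A bounded function with one-point spectrum is an exponential.

For part 3, suppose $0\notin\operatorname{spec}f$. Then a Fejér kernel with sufficiently narrow spectrum annihilates $\operatorname{Re}f$. This is impossible for a positive function, so $0\in\operatorname{spec}f$. ∎

### B. Motions with Constant Multipliers

We finish Step 5 of Theorem 2, where all multipliers are constant and no link is constant. Two elementary facts are used.

- If $c+we^{\mathrm i\nu t}+\bar we^{-\mathrm i\nu t}$ has constant length and $\nu>0$, then $w\cdot w=c\cdot w=0$.
- Vectors $f,w\in\mathbb C^3$ with $f\cdot f=f\cdot w=w\cdot w=0$ are parallel.

System (2) is now linear, with mass matrix $M$ and stiffness matrix

$$K=\begin{bmatrix}\lambda_1+\lambda_0&-\lambda_0\\-\lambda_0&\lambda_2+\lambda_0\end{bmatrix}.$$

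A bounded solution has at most two positive frequencies. The mean values $c_j$ of the links satisfy

$$\lambda_1c_1+\lambda_0c_0=b_1ge_3,\qquad\lambda_2c_2-\lambda_0c_0=b_2ge_3,\qquad c_0-c_1+c_2=Pe_1.\tag{18}$$

**One frequency.** Let $w_j\ne0$ be the harmonic coefficients. From $w_0=w_1-w_2$ and $w_j\cdot w_j=0$, they are all parallel. Since $c_j\cdot w_j=0$, equation (18) gives $e_1\cdot w_j=0$. This contradicts $X>0$.

**Two frequencies $\nu<\tilde\nu$.** Write

$$y_j=c_j+2\varphi_j\operatorname{Re}(fe^{\mathrm i\nu t})+2\psi_j\operatorname{Re}(we^{\mathrm i\tilde\nu t}),\qquad f,w\ne0.$$

Here $\varphi,\psi\in\mathbb R^2$ are $M$-orthogonal eigenvectors of $M^{-1}K$, and $\varphi_0=\varphi_1-\varphi_2$, $\psi_0=\psi_1-\psi_2$. Step 3 gives $X=\tilde\nu$, so $e_1\cdot w\ne0$.

Some link has $\varphi_j\psi_j\ne0$. The frequencies $2\tilde\nu$ and $\nu+\tilde\nu$ in its squared length give $w\cdot w=f\cdot w=0$. For every link, the frequency $\tilde\nu$ gives

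$$\psi_j\,c_j\cdot w=\kappa\varphi_j^2,\tag{19}$$

where $\kappa=-f\cdot f/2$ if $\tilde\nu=2\nu$, and $\kappa=0$ otherwise.

Suppose $\kappa=0$. Then $c_j\cdot w=0$ whenever $\psi_j\ne0$. A link with $\psi_j=0$ has a single frequency, so $f\cdot f=c_j\cdot f=0$. Thus $f\parallel w$, and again $c_j\cdot w=0$. Equation (18) now gives $e_1\cdot w=0$, a contradiction.

Hence $\kappa\ne0$ and $\tilde\nu=2\nu$. By (19), every $\psi_j$ is nonzero. Up to relabeling, three cases remain.

*Case 1: every $\varphi_j\ne0$.* The frequency $\nu$ in the squared lengths gives $c_j\cdot f=-\psi_j\,\bar f\cdot w$. Taking the dot product of (18) with $f$ yields

$$e_1\cdot f=0,\qquad-(\bar f\cdot w)\,\tilde\nu^2\psi=g\,(e_3\cdot f)\,(1,1)^\top.$$

Since $\psi_0\ne0$, both $\bar f\cdot w$ and $e_3\cdot f$ vanish. So $f\parallel e_2$, all $c_j$ lie in the $e_1e_3$ plane, and $w\parallel e_1\pm\mathrm ie_3$. The map $c\mapsto c\cdot w$ is injective on that real plane. By (19), all $c_j$ are therefore parallel. Then (18) makes $c_1$ horizontal, which contradicts Assumption 1.

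*Case 2: $\varphi=(1,1)$.* Equations (18) and (19) give $\kappa\lambda_i/\psi_i=b_ig\,e_3\cdot w$ for $i=1,2$. Thus $\psi_1$ and $\psi_2$ have the same sign. This contradicts $b\cdot\psi=\varphi^\top M\psi=0$.

*Case 3: $\varphi=(1,0)$.* The eigenvector equation gives $\lambda_0=-\nu^2M_{12}$ and $\lambda_1=\nu^2b_1$. We may take $\psi=(-M_{12},M_{11})$, so $\psi_0=-b_1$ and $M_{12}\ne0$. Equations (18) and (19) become

$$\kappa\nu^2\Big(\frac{M_{12}}{b_1}-\frac{b_1}{M_{12}}\Big)=b_1g\,e_3\cdot w,\qquad-\kappa\nu^2\frac{M_{12}}{b_1}=b_2g\,e_3\cdot w.$$

Their ratio gives $M_{12}^2=b_1^2b_2/m_0$. Since $b_2<m_0$, this contradicts (3). ∎

### C. Nonresonance and Harmonic Coefficients

**Nonresonance.** Suppose an integer relation $n_1+n_2\nu_2/\nu_1+n_3\nu_3/\nu_1=0$ holds for uncountably many $\alpha$. By (5), it then holds identically in $s$. Analytic continuation around a nonreal root of $1+\ell s^3$ changes only the sign of $\nu_2/\nu_1$, so $n_2=0$. Since $\nu_3/\nu_1$ is not constant, $n_3=n_1=0$. The resonant angles are therefore countable, and we place them in $\mathcal N$.

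**Formal solutions.** Fix the drones, and treat $z$ and $\bar z$ as independent variables. Put $z_j=\eta$ with $\dot\eta=\mathrm i\nu_j\eta$, and set the other five coordinates to zero. This solves the normal form through order $\eta^k$, and $c_{jk}$ is the coefficient of $\eta^k$ in $\mu$.

A power series solution in $\eta$ is uniquely determined, order by order, by its linear term, because $\mathrm in\nu_j$ is not an eigenvalue for $n\ge2$. We may therefore compute $c_{jk}$ on any invariant subsystem tangent to mode $j$, up to a nonzero rescaling of $\eta$. Along such a series, the conserved energy equals its rest value.

The lateral, planar, and torsional subsystems are invariant because they are the fixed sets of three symmetries of the hover. These are the reflection of $e_1$, the reflection of $e_2$, and the half-turn about the vertical. Since $\mu_1+\mu_2=m_0(ge_3-\ddot p_0)$, a nonzero $\eta^k$ coefficient of $p_0$ implies $c_{jk}\ne0$.

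**Lateral mode.** The rest-energy equation $\dot\vartheta^2+4\nu_1^2\sin^2(\vartheta/2)=0$ is solved by

$$e^{\mathrm i\vartheta/2}=\frac{1+\eta}{1-\eta}.\tag{20}$$

The payload position satisfies

$$(e_3+\mathrm ie_2)\cdot p_0=he^{\mathrm i\vartheta},\tag{21}$$

and (20) gives

$$e^{\mathrm i\vartheta}=1+4\sum_{n\ge1}n\eta^n.\tag{22}$$

Thus $c_{1k}\ne0$ for every $k$.

**Planar mode.** This subsystem has one degree of freedom and depends analytically on $\alpha$ in a neighborhood of $[0,\pi/2)$. So does each coefficient of its normalized series. At $\alpha=0$, it is a simple pendulum of length $l$, and (22) shows that every coefficient of $p_0$ is nonzero. Each coefficient therefore vanishes at only countably many angles. We add all these angles to $\mathcal N$.

**Torsional mode.** Let $\phi$ be the yaw angle, and write the depth of the bar as $h(1+\tau^2)$. Put

$$U=2\tau^2+\tau^4,\quad\beta=\frac{4\rho B}{h^2},\quad R=\frac{m_0\rho B}{J_0}=\frac{\nu_3^2}{\nu_1^2}\ge1,\quad\Delta=1-(R-1)U-\frac{RU^2}\beta.$$

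The cable constraint is $\sin^2(\phi/2)=-U/\beta$, so $\tau$ is a local complex coordinate. Differentiating the constraint gives

$$\dot\phi^2=-\frac{16(1+U)\,\dot\tau^2}{(2+\tau^2)(\beta+U)}.$$

The rest-energy equation is $J_0\dot\phi^2+4m_0h^2\tau^2\dot\tau^2=2m_0gh\tau^2$. Combining the two yields

$$(\eta\partial_\eta\tau)^2=\Gamma(\tau):=\frac{\tau^2(1+\tau^2/2)(1+U/\beta)}\Delta,\qquad\dot\phi=\pm\nu_3\sqrt{\frac8\beta}\;\frac{\tau(1+\tau^2)}{\sqrt\Delta}.\tag{23}$$

Because $R\ge1$, the even series $\Gamma$ and $\Delta^{-1/2}$ have nonnegative coefficients. Differentiating the first equation of (23) gives

$$(\eta\partial_\eta)^2\tau=\tfrac12\Gamma'(\tau)=\tau+\gamma_3\tau^3+\gamma_5\tau^5+\cdots,$$

with $\gamma_3>0$ and all $\gamma_n\ge0$. Write $\tau=\sum\tau_n\eta^n$ with $\tau_1=1$. The even coefficients vanish. By induction, $(n^2-1)\tau_n\ge\gamma_3\tau_{n-2}>0$ for odd $n\ge3$.

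The depth therefore has a positive coefficient at every even order. By (23), $\dot\phi$ has a nonzero coefficient at every odd order, and (8) gives $J_0\ddot\phi=-e_3\cdot\sum_ip_i\times\mu_i$. Hence $c_{3k}\ne0$ for every $k$. ∎
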